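# Proving One's Degree under Local Differential Privacy: Two Rounds over Private Channels Remove the √n Term from Degree Inflation

Claude

*Autonomous unpublished manuscript*

## Abstract

Under edge local differential privacy (LDP), the best known defense against poisoning lets a malicious user overstate its degree by about $\sqrt n/\epsilon$, where $n$ is the number of users. This exceeds almost every degree in a sparse graph. We remove this term when the aggregator may ask one follow-up question and malicious users cannot read the honest users' reports.

Let $\epsilon\le1$, let $m$ be a known bound on the number of malicious users, and let $L=\ln(8n/\delta)$ for failure probability $\delta$. First, we give a two-round $\epsilon$-edge LDP protocol in which honest users have error $O(L/\epsilon)$, and a malicious user of degree $d$ is flagged or gains at most $O(\sqrt{dL}/\epsilon+(m+L)/\epsilon^2)$. No computational assumption is needed. The users' computation is exponential, but a polynomial-time variant achieves degree exponent $1/2+\gamma$ for any fixed $\gamma>0$. Second, for fixed $\epsilon$ and $\delta\le1/n$, the first bound is optimal at every degree among all interactive protocols. Third, in every non-interactive or public-transcript protocol with comparable honest error, an isolated user can gain $\Omega(\min\{n,\sqrt n/\epsilon\})$. Our guarantee does not stop users from understating their own degrees, which no accurate protocol can prevent at this scale.

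## 1 Introduction

Consider a social network in which each user knows its own friends and no party holds the whole graph. An untrusted aggregator wants to know who is well connected, for example to choose influencers. Edge LDP protects friendships by having users randomize their messages. The same randomization gives cover to a user who lies.

Roy Chowdhury, Imola and Chaudhuri [1] gave the first provable defense. Every edge is known to both endpoints, so a user's claim can be compared with what the others report. Their *Hybrid* protocol gives honest users error $\tilde O(1/\epsilon)$, and limits each of $m$ malicious users to error $\tilde O((m+\sqrt n)/\epsilon)$. They also prove that the $\sqrt n/\epsilon$ term is necessary in the worst case for non-interactive protocols.

As they observe, this term dominates on sparse graphs. If all degrees are well below $\sqrt n/\epsilon$, an account with no friends can take first place unnoticed. Their lower bound does not explain this failure, because its hard instance has a user of degree about $n/2$. We therefore ask: *can a user with $d\ll\sqrt n$ friends prove that it has them, while keeping each friendship private?*

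The natural approaches fail. The aggregator holds $n-1$ noisy bits about the user, and only $d$ of them carry a signal. The user cannot say which ones without naming its friends. If the aggregator hands over the bits and asks for their sum over the friends, a liar invents the sum.

Our solution is a *lineup*. The aggregator hides the true string of reports among random decoys and asks the user to pick it out. A user can do this because the true string is slightly biased at the positions of its friends. Each friend supplies $\Theta(\epsilon^2)$ bits of information, so the size of the lineup a user can solve measures its degree. Invented friends supply nothing. Moreover, the user can answer with a sample from its posterior, which is differentially private.

Our contributions, all for $\epsilon\le 1$, are as follows.

- **Degree-Dependent Robustness.** With two rounds over private channels, the protocol *Lineup* replaces $\sqrt n$ by $\sqrt d$ in the inflation error (Thm. 4). The cost per malicious user rises from $1/\epsilon$ to $1/\epsilon^2$. Running *Hybrid*'s checks on the same messages gives the better of the two bounds.
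- **Matching Lower Bounds.** For fixed $\epsilon$ and $\delta\le 1/n$, the optimal error at degree $d$ is $\Theta(\min\{n,\sqrt{dL}+m+L\})$, for any number of rounds from two upward (Thms. 1 and 4).
- **An Exponential Separation.** Both interaction and secrecy are needed. For fixed $\epsilon$ and $\delta=1/n$, a lone isolated attacker gains $O(\log n)$ against *Lineup*. It gains $\Omega(\sqrt{n\log n})$ against every comparably accurate protocol that is non-interactive or has a public transcript (Thm. 2).
- **Polynomial Time.** *FastLineup* runs in time polynomial in $n/\delta$ and has degree exponent $1/2+\gamma$ (Thm. 5).

| Protocol | Rounds | Honest error | Inflation at degree $d$ |
|---|---|---|---|
| *Hybrid* [1] | 1 | $O(L/\epsilon)$ | $O(\sqrt{nL}/\epsilon+m/\epsilon)$ |
| *Lineup* | 2 | $O(L/\epsilon)$ | $O(\sqrt{dL}/\epsilon+(m+L)/\epsilon^2)$ |
| *FastLineup* | 2 | $O(L/\epsilon)$ | $O_\gamma(d^{1/2+\gamma}\sqrt L/\epsilon+m/\epsilon^2+(L/\epsilon^2)^{1+\gamma})$ |
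| Any protocol | any | | $\Omega(\sqrt{d\lambda}/\epsilon+m/\epsilon+\lambda/\epsilon^2)$ |
| Any public protocol | any | | $\Omega(\sqrt{n\lambda}/\epsilon)$, even for $d=0$, $m=1$ |

*Table 1: Results for response poisoning, with $\lambda=\ln(1/\delta)$. Lower bounds assume $\delta\le1/64$, apply to the sum of the two errors, and are capped at $\Omega(n)$.*

## 2 Preliminaries

**Notation.** Let $G$ be an undirected graph on $[n]$, with $n\ge2$. User $v$ holds its set of neighbors $W_v$, and $d_v=|W_v|$. Throughout,
$$0<\epsilon\le1,\qquad 0<\delta<1,\qquad 1\le m<n,\qquad L=\ln(8n/\delta),\qquad \lambda=\ln(1/\delta).$$
The symbol $\odot$ denotes the coordinatewise product.

### 2.1 Local Differential Privacy for Graphs

**Definition 1.** A protocol satisfies *$\epsilon$-edge LDP* if, for every user and every strategy of the aggregator, adding or removing one element of the user's neighbor set changes the probability of any event in their conversation by a factor of at most $e^\epsilon$.

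We use three standard mechanisms, whose privacy parameters add under adaptive composition [2].

- *Randomized response* flips each adjacency bit with probability $1/(1+e^{\epsilon_0})$. It is $\epsilon_0$-private.
- The *Laplace mechanism* releases $d_v+\mathrm{Lap}(1/\epsilon_0)$. It is $\epsilon_0$-private.
- The *exponential mechanism* [3] outputs $\tau$ with probability proportional to $e^{f(\tau)}$. It is $2\epsilon_0$-private if one edge changes each $f(\tau)$ by at most $\epsilon_0$.

## 3 Problem Overview

### 3.1 System Setting

Users exchange messages only with the aggregator. At the end, the aggregator outputs for each user either an estimate $\hat d_v$ or a flag $\hat d_v=\bot$. Privacy must hold against any aggregator. Robustness is a guarantee to an aggregator that follows the protocol.

By default channels are *private*, meaning that a user sees only its own conversation. A protocol is *public* if every user sees all earlier messages. In a *non-interactive* protocol each user sends one message, independently of the others.

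### 3.2 Threat Model

We consider *response poisoning*, the stronger of the two models in [1]. An adversary corrupts a set $\mathcal M$ of at most $m$ users before the protocol starts. It knows the whole graph, has unlimited computing power, sees the corrupted users' conversations, and chooses their messages arbitrarily. The other users $\mathcal H=[n]\setminus\mathcal M$ are honest. As in [1], the protocol knows $m$.

## 4 Quantifying Robustness

Two attacks motivate [1]: raising a malicious user's estimate and lowering an honest user's estimate. The following definition covers both, and lets the first bound depend on the true degree.

**Definition 2.** Let $\alpha(\cdot)\ge 0$ be nondecreasing and let $\beta\ge0$. A protocol has *honest error* $\beta$ and *inflation error* $\alpha$ if, for every graph and every attack, with probability at least $1-\delta$:

1. every $v\in\mathcal H$ has $\hat d_v\ne\bot$ and $|\hat d_v-d_v|\le\beta$;
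2. every $v\in\mathcal M$ has $\hat d_v=\bot$ or $\hat d_v\le d_v+\alpha(d_v)$.

The first condition is that of [1]. The second is a one-sided form of their malicious error. Proposition 3 shows why it must be one-sided.

## 5 Robustness Lower Bounds

In this section $\delta\le1/64$, and protocols may use any number of rounds. Proofs are in App. A.

**Theorem 1.** Every $\epsilon$-edge LDP protocol with honest error $\beta$ and inflation error $\alpha$ satisfies, for all integers $0\le d<n$,
$$\alpha(d)+\beta=\Omega\Big(\min\Big\{n,\ \frac{\sqrt{d\lambda}}{\epsilon}+\frac{\lambda}{\epsilon^2}+\frac m\epsilon\Big\}\Big).$$

Without secrecy or without interaction, a small degree is no help.

**Theorem 2.** Let $n$ be sufficiently large. Every public or non-interactive $\epsilon$-edge LDP protocol satisfies, even for $m=1$,
$$\alpha(0)+\beta=\Omega\big(\min\{n,\sqrt{n\lambda}/\epsilon\}\big).$$

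The attacker imitates an honest user with random friends, drawing each message from its conditional law given the transcript. The honest user's own privacy keeps every posterior edge probability small. The aggregator therefore never learns whose reports to examine.

Understatement is easy against every protocol. This is the familiar lower bound for locally private counting [4, 5] in our setting.

**Proposition 3.** Let $n$ be sufficiently large. For every $\epsilon$-edge LDP protocol with honest error $\beta$, there is a graph in which a lone malicious user of degree $\Theta(\min\{n,\sqrt n/\epsilon\})$ obtains an unflagged estimate of at most $\beta$ with probability at least $1/2$.

## 6 Improving Inflation Error with a Lineup

Set $\epsilon_0=\epsilon/4$ and
$$\rho=\frac1{1+e^{\epsilon_0}},\qquad \mu=1-e^{-\epsilon_0},\qquad \kappa=\ln\frac{1+\mu}{1-\mu}.$$
Let $J(\nu)=\frac{1+\nu}2\ln(1+\nu)+\frac{1-\nu}2\ln(1-\nu)$ be the information in a sign of mean $\nu$, and write $J=J(\mu)$. Then $\epsilon/5\le\mu\le\epsilon/4$, $\kappa\le\epsilon/2$ and $\mu^2/2\le J\le\mu^2$. The information supplied by $x$ honest friends typically lies between the two values
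$$\Phi^\pm(x)=xJ\pm\kappa\sqrt{xL/2}.$$

**Algorithm 1: *Lineup*.** For every user $v$, in parallel:

1. **User.** Send the randomized response $q_v$ of the adjacency list, with flip probability $\rho$. Also send $\tilde d_v=d_v+\mathrm{Lap}(1/\epsilon_0)$.
2. **Aggregator.** Clip $\tilde d_v$ to $[0,n-1]$ and let $D=\max\{0,\lfloor\tilde d_v-L/\epsilon_0\rfloor\}$. Form $z\in\{\pm1\}^{[n]\setminus v}$ from the reports about $v$. If $q_j[v]=1$, set $z_j=1$. Otherwise set $z_j=-1$ with probability $1/(2-2\rho)$, and $z_j=1$ with the remaining probability.
3. **Aggregator.** Let $k=\lfloor(\Phi^-(D)-\kappa m-L)/\ln2\rfloor$. If $k\le0$, accept $v$. Otherwise draw uniform $A\in\mathbb F_2^{(n-1)\times k}$ and a uniform secret $s\in\mathbb F_2^k$. With $\mathrm{Enc}(s)=(-1)^{As}$, send $A$ and $y=z\odot\mathrm{Enc}(s)$.
4. **User.** Return $s'\in\mathbb F_2^k$ with probability proportional to
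$$w(s')=\prod_{j\in W_v}\big(1+\mu\,y_j\,\mathrm{Enc}(s')_j\big).$$
The aggregator accepts $v$ if $s'=s$.
5. **Aggregator.** Output $\hat d_v=\tilde d_v$ if $v$ was accepted, and $\bot$ otherwise.

Malformed messages are replaced by fixed defaults.

The lineup consists of the $2^k$ strings $y\odot\mathrm{Enc}(s')$, one of which is $z$. Step 2 ensures that, for honest $j$, the signs $z_j$ are independent and
$$\mathbb E z_j=\mu\cdot\mathbf 1[j\in W_v].\tag{1}$$
This recentering is essential. It makes the reports of non-neighbors uniform, so knowing who is *not* a friend gives no advantage.

**Theorem 4.** *Lineup* satisfies $\epsilon$-edge LDP. Over private channels, under response poisoning by at most $m$ users, it has honest error $4L/\epsilon$ and inflation error
$$\alpha(d)=O\Big(\frac{\sqrt{dL}}{\epsilon}+\frac{m+L}{\epsilon^2}\Big).$$

The proof is in App. B. The error is additive because the private decoder of Step 4 succeeds almost up to the point where every decoder fails. A constant-factor loss of information would allow a constant-factor exaggeration of the degree.

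## 7 Improving Running Time with Polar Codes

Step 4 enumerates $2^{O(\epsilon^2D)}$ candidates. An efficient code cannot simply be substituted. An untrusted aggregator could send a word on which one edge decides whether the decoder succeeds.

We use polar codes [6], whose decoder makes a sequence of likelihood-ratio decisions. One edge changes each log-likelihood ratio by at most $\epsilon$, on *every* received word. The smallest margin among these decisions is therefore a low-sensitivity score, and any candidate with positive margin can be found efficiently. The user releases a short hash of the secret through the exponential mechanism with this score. We call the resulting protocol *FastLineup*.

**Theorem 5.** Fix $\gamma\in(0,1]$. *FastLineup* has two rounds, satisfies $\epsilon$-edge LDP, and uses $\mathrm{poly}(n/\delta)$ arithmetic and sampling operations. Over private channels, under response poisoning by at most $m$ users, it has honest error $4L/\epsilon$ and inflation error
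$$\alpha(d)=O_\gamma\Big(\frac{d^{1/2+\gamma}\sqrt L}{\epsilon}+\frac m{\epsilon^2}+\Big(\frac L{\epsilon^2}\Big)^{1+\gamma}\Big).$$

The protocol and its proof are in App. C.

## 8 Discussion

**Optimality.** For $\delta\le\min\{1/n,1/64\}$ we have $L=\Theta(\lambda)$, and clipping caps all errors at $n$. Theorems 1 and 4 then match for every fixed $\epsilon$. They also match in their dependence on $\epsilon$ when $m=O(L+\epsilon\sqrt{dL})$.

For larger coalitions a factor of up to $1/\epsilon$ remains. It arises because an accomplice can tell the attacker its report, which is worth as much information as $\Theta(1/\epsilon^2)$ honest friends.

**Combination with *Hybrid*.** Step 1 sends exactly the messages of *Hybrid* with budget $\epsilon/2$. The aggregator can also run the checks of [1] at no further privacy cost, with failure probabilities adding. This retains their two-sided guarantee. Up to logarithmic factors, our bound improves on theirs when $d\ll n$ and $m\ll\epsilon\sqrt n$.

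**What must be secret.** The proofs need only that the honest reports $q_j[v]$ about a malicious user $v$, and the aggregator's coins for that user, stay hidden until $v$ answers. Privacy does not depend on this secrecy.

**Practicality.** Our results are asymptotic, and we report no experiments. The constants in Theorem 5 grow rapidly as $\gamma$ decreases.

## 9 Extension to Influencer Selection

Suppose the aggregator must select one user $v$. Let $d^*$ be the largest honest degree, and call $d^*-d_v$ the *regret*.

**Corollary 6.** Under the assumptions of Theorem 4, selecting the unflagged user with the largest *Lineup* estimate has regret $O(\sqrt{d^*L}/\epsilon+(m+L)/\epsilon^2)$ with probability at least $1-\delta$. In contrast, for large $n$ and $\delta\le1/64$, any regret bound that a public or non-interactive $\epsilon$-edge LDP protocol meets with probability $1-\delta$ on all graphs is $\Omega(\min\{n,\sqrt{n\lambda}/\epsilon\})$. This holds even for $m=1$ and graphs that are unions of two stars.

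*Proof.* The selected user has $d^*-\beta\le\hat d_v\le d_v+\max\{\beta,\alpha(d_v)\}$. If $d_v<d^*$, the regret is thus at most $2\beta+\alpha(d^*)$. The lower bound is proved in App. A.3. ∎

For fixed $\epsilon$, the selected user has degree at least $(1-o(1))d^*$ as soon as $d^*\gg m+L$.

## 10 Related Work

*Poisoning under LDP.* The closest work is [1], which supplies our problem, threat model and first round. Cheu, Smith and Ullman [7] proved general manipulation lower bounds for tabular data. The $m/\epsilon$ term of Theorem 1 is a short adaptation of their attack, and it does not need the bitwise factorability assumed in [1]. Our divergence bounds follow the treatment of fully interactive protocols in [8, 9]. Later papers attack particular graph protocols [10, 11]. Some attacks in [11] eavesdrop on reports, which our upper bounds exclude. Cryptographic defenses [12] verify the randomizer, but not the truth of its input.

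*Interaction and private coins.* Extra rounds improve LDP subgraph counting with honest users [13, 14]. Those protocols publish the noisy reports, whereas ours rely on withholding them. Asking a prover to recognize a hidden choice is the idea behind the graph non-isomorphism proof of [15]. Du et al. [16] compare private and public coins in differentially private verification of distribution properties.

*Coding.* The challenge $z\odot\mathrm{Enc}(s)$ is the code-offset construction of [17]. The two halves of Theorem 4 use the classical arguments for random coding with a likelihood decoder [18] and for the strong converse [19]. The privacy of posterior sampling is also known [3, 20]. Our contribution is to turn these tools into a private proof of degree.

Near-optimal polarization by large random kernels is due to Guruswami, Riazanov and Ye [21] and Wang and Duursma [22]. Appendix C follows their method, and proves the version we need, which is uniform as the capacity tends to zero. It also uses checksum-aided decoding [23] and the leftover hashing argument [24].

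## 11 Conclusion

Over private channels, one extra message lets a user certify a lower bound on its degree under edge LDP. The error scales with the square root of that degree and only logarithmically with the size of the network. Two questions remain open: the exact dependence on $\epsilon$ for large coalitions, and whether exponent exactly $1/2$ is attainable in polynomial time.

## A Proofs of Lower Bounds

### A.1 Preliminary Results

A transcript is the finite list of all messages, including the output. Earlier messages determine who speaks next. We write the proofs for discrete messages; densities give the general case.

The parties have independent coins, so the probability of a transcript prefix $t$ is a product with one factor per party. A party's factor is the product of the conditional probabilities of its own messages.

Fix a graph $G$ and a user $v$. For $j\ne v$, let $P_j^0(t)$ be the factor of $j$ on its list in $G$. Let $P_j^1(t)$ be its factor when the pair $jv$ is toggled. By privacy,
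$$\Lambda_j(t)=P_j^1(t)/P_j^0(t)\in[e^{-\epsilon},e^\epsilon].$$
If $j$ speaks after $t$, let $R_t^0,R_t^1$ be the two laws of its next message, and let $\chi_t=\chi^2(R_t^1\|R_t^0)$. The bounds on $\Lambda_j$ give $R_t^1\ge e^{-2\epsilon}R_t^0$.

Suppose $j$ runs honestly on its list in $G$. Whatever the others do, $\Lambda_j$ is then a martingale starting at $1$. It moves only when $j$ speaks, with conditional variance $\Lambda_j(t)^2\chi_t$. Hence
$$\mathbb E\sum_{t:\,j\text{ speaks}}\chi_t\le e^{2\epsilon}(e^\epsilon-1)^2\le22\epsilon^2.\tag{2}$$

**Lemma 7.** Let $S\subseteq[n]\setminus v$. Obtain $G'$ from $G$ by toggling each pair $vj$, $j\in S$, independently with probability $p$. In both cases below, $\mathrm{KL}(P\|Q)=O(|S|p^2\epsilon^2)$.

(a) The protocol is arbitrary. $P$ is the honest transcript law on $G$. $Q$ is the law on $G'$ when $v$ runs the protocol on its list in $G$.

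(b) The protocol is public or non-interactive, and $p\le1/20$. $P$ is the honest law on $G'$, averaged over $G'$. $Q$ is the law on $G$ when $v$ draws each message from its conditional law under $P$ given the transcript so far.

The attack in (b) is feasible in a public protocol. In a non-interactive protocol we order $v$ first, so it needs to see nothing.

*Proof.* In both cases the next-message laws under $P$ and $Q$ agree unless some $j\in S$ speaks. We bound the divergence at those steps and apply the chain rule.

(a) Under $Q$, the posterior probability that $vj$ was toggled is $\pi_t=p\Lambda_j/(1-p+p\Lambda_j)\le e^\epsilon p$. The two next-message laws are $R_t^0$ and $\bar R_t=(1-\pi_t)R_t^0+\pi_tR_t^1$. Since $\bar R_t\ge e^{-2\epsilon}R_t^0$,
$$\mathrm{KL}(R_t^0\|\bar R_t)\le\chi^2(R_t^0\|\bar R_t)\le e^{2\epsilon}\pi_t^2\chi_t.$$
Now sum using (2).

(b) Let $\pi_t$ be the posterior probability under $P$ that $vj$ was toggled. Toggling this pair changes only the factors of $v$ and $j$. Therefore $\pi_t/(1-\pi_t)\le e^{2\epsilon}p/(1-p)\le8p$, and in particular $\pi_t\le1/2$. The next-message laws are now $\bar R_t$ under $P$ and $R_t^0$ under $Q$, and
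$$\mathrm{KL}(\bar R_t\|R_t^0)\le\pi_t^2\chi_t\le64p^2\chi_t.$$
Also, $P(t)=P(t,\,vj\text{ untoggled})/(1-\pi_t)\le2P(t\mid vj\text{ untoggled})$. Apply (2) under this conditional law and sum over $j$. ∎

If an event $E$ has $P(E)\ge1/2$ and $Q(E)\le2\delta$, data processing gives $\mathrm{KL}(P\|Q)\ge\frac12\ln\frac1{2\delta}-\ln2\ge\lambda/4$. So there is an absolute constant $c_0\in(0,1]$ such that, in either case of Lemma 7,
$$|S|p^2\epsilon^2\le c_0^2\lambda\ \text{ and }\ P(E)\ge\tfrac12\quad\Longrightarrow\quad Q(E)>2\delta.\tag{3}$$
Below, an inequality involving $\hat d_v$ includes the requirement $\hat d_v\neq\bot$.

### A.2 Proof of Theorem 1

In each part, $G$ is a star with center $v$ and leaf set $S$, together with isolated vertices.

*The term $\sqrt{d\lambda}/\epsilon$.* Suppose $d\ge64\lambda/(c_0\epsilon)^2$. Take $|S|=d$ and $p=c_0\sqrt{\lambda/d}/\epsilon$ in Lemma 7(a). Then $p\le1$ and $pd\ge8\lambda$. The event $E=\{\hat d_v\ge d-\beta\}$ has $P(E)\ge1-\delta$.

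In $G'$, the degree of $v$ is at most $d-pd/2$, except with probability $e^{-pd/8}\le\delta$. If $\alpha(d)+\beta<pd/2$, then $Q(E)\le2\delta$, contradicting (3).

*The term $\lambda/\epsilon^2$.* Take $p=1$ and $|S|=\min\{n-1,\lfloor c_0^2\lambda/\epsilon^2\rfloor\}$. Now $G'$ is empty, and the same argument gives $\alpha(0)+\beta\ge|S|$. For the degrees excluded above, $\sqrt{d\lambda}/\epsilon=O(\lambda/\epsilon^2)$.

*The term $m/\epsilon$.* Let $Q$ be the law on the empty graph when $v$ pretends that its neighbor set is $S$. If $|S|=m$, then $Q$ is also the law on $G$ when $v$ is honest and all leaves deny their edges. Hence $\alpha(0)+\beta\ge m\ge1$.

Next let $|S|=\min\{n-1,\lfloor m/(4\epsilon)\rfloor\}$. For $j\in S$ define
$$P_j'=\frac{P_j^1-e^{-\epsilon}P_j^0}{1-e^{-\epsilon}}.$$
This function of $j$'s conversation is nonnegative and equals $1$ on the empty conversation. It is unchanged by received messages, and its values over $j$'s possible next messages sum to its current value. Its successive ratios therefore define a strategy for $j$.

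On $G$, corrupt each leaf independently with probability $1-e^{-\epsilon}\le\epsilon$, and let it play $P'_j$. The averaged factor of each leaf is $P_j^1$, so the transcript law is exactly $Q$. By Markov's inequality, at most $m$ leaves are corrupted with probability at least $3/4$. Thus $Q(\hat d_v\ge|S|-\beta)\ge3/4-\delta>\delta$, which forces $\alpha(0)+\beta\ge|S|$.

The bound $\alpha(0)+\beta\ge1$ absorbs the rounding. Since $\alpha$ is nondecreasing, the three parts prove the theorem. ∎

### A.3 Proofs of Theorem 2, Proposition 3 and the Selection Bound

Let $S=[n]\setminus v$ and $p=\min\{1/20,\,c_0\sqrt{\lambda/n}/\epsilon\}$. For large $n$, if $v$ is isolated in $G$, its degree in $G'$ lies in $[pn/2,2pn]$ with probability at least $0.9$.

*Theorem 2.* Apply Lemma 7(b) with $G$ empty and $E=\{\hat d_v\ge pn/2-\beta\}$. Then $P(E)\ge1/2$. If $\alpha(0)+\beta<pn/2$, then $Q(E)\le\delta$, contradicting (3). ∎

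*Corollary 6, lower bound.* Let $G$ be a star with $\lfloor pn/4\rfloor$ leaves that avoids $v$. Suppose the regret bound is below $pn/4-1$. In $G'$, every user other than $v$ has degree at most $pn/4+1$, so $P(v\text{ is selected})\ge1/2$. On $G$, selecting $v$ violates the bound, so $Q(v\text{ is selected})\le\delta$. This contradicts (3). ∎

*Proposition 3.* Apply Lemma 7(a) with $G$ empty and $p=\min\{1/20,\,c_1/(\epsilon\sqrt n)\}$. For a small constant $c_1$, Pinsker's inequality bounds the total variation distance by $1/4$. Under $Q$, the events $\hat d_v\le\beta$ and $d_v\in[pn/2,2pn]$ then hold together with probability at least $1-\delta-1/4-0.1>1/2$. Averaging over $G'$ gives the graph. ∎

## B Proof of Theorem 4

**Privacy.** Step 1 costs $2\epsilon_0=\epsilon/2$. For any challenge, adding a neighbor multiplies each weight $w(s')$, and hence their sum, by a factor in $[1-\mu,1+\mu]$. So Step 4 costs at most $\kappa\le\epsilon/2$.

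**Concentration.** Each term $\ln(1+\mu z_j)$ lies in an interval of length $\kappa$ that contains $J$. By (1), it has mean $J$ when $j$ is an honest neighbor. By Hoeffding's inequality, each of the two bounds
$$\pm\sum_{j\in W_v\cap\mathcal H}\big(\ln(1+\mu z_j)-J\big)\le\kappa\sqrt{d_vL/2}\tag{4}$$
fails with probability at most $e^{-L}$.

**Honest error.** Let $v\in\mathcal H$. Except with probability $e^{-L}$, we have $|\tilde d_v-d_v|\le L/\epsilon_0$, and then $D\le d_v$. It remains to show that $v$ is accepted when $k\ge1$.

In that case $\Phi^-(D)>0$. The function $\Phi^-$ is increasing wherever it is positive, so $\Phi^-(d_v)\ge\Phi^-(D)$. Each malicious neighbor contributes at least $J-\kappa$ to $\ln w(s)$. By (4), except with probability $e^{-L}$,
$$\ln w(s)=\sum_{j\in W_v}\ln(1+\mu z_j)\ge\Phi^-(d_v)-\kappa m\ge k\ln2+L.$$

Condition on $D$, $z$ and $s$. For $s'\ne s$, the string $y\odot\mathrm{Enc}(s')=z\odot(-1)^{A(s+s')}$ is uniform, so $\mathbb E_A w(s')=1$. The probability of a wrong answer is at most
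$$\mathbb E_A\sum_{s'\ne s}\frac{w(s')}{w(s)}\le\frac{2^k}{w(s)}\le e^{-L}.$$

**Inflation error.** Let $v\in\mathcal M$. Condition on:

- the adversary's coins and all Laplace noise;
- all randomness in the reports about, and the tests of, users other than $v$;
- the aggregator's coins for the signs $z_j$ with $j\in\mathcal M$.

The adversary sees no honest report before sending its first-round messages. So $D$, $k$ and $(z_j)_{j\in\mathcal M\setminus v}$ are now fixed. The honest signs are still independent and satisfy (1), and the answer of $v$ is a function of its own challenge.

Call $z$ *typical* if $\sum_{j\in W_v\cap\mathcal H}\ln(1+\mu z_j)\le\Phi^+(d_v)$. By (4), this fails with probability at most $e^{-L}$.

**Lemma 8.** Under this conditioning, let $\mathrm{Enc}:\mathbb F_2^k\to\{\pm1\}^{n-1}$ be any fixed map. Let $s$ be uniform and independent of $z$, and let $y=z\odot\mathrm{Enc}(s)$. Then
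$$\sum_y\max_s\Pr[s,\,y,\,z\text{ typical}]\le\eta:=2^{m-k}e^{\Phi^+(d_v)}.$$

*Proof.* A possible value of $z$ has probability $2^{-|\mathcal H|}\prod_{j\in W_v\cap\mathcal H}(1+\mu z_j)$. For typical $z$ this is at most $2^{m-n}e^{\Phi^+(d_v)}$. The pair $(s,y)$ determines $z$, each $s$ has probability $2^{-k}$, and $y$ takes $2^{n-1}$ values. ∎

Apply the lemma for each fixed $A$. If $\eta\le e^{-L}$, then $v$ is accepted with probability at most $2e^{-L}$. Otherwise, and also when $k\le0$, we have $k\ln2<\Phi^+(d_v)+m\ln2+L$. By the definition of $k$,
$$\Phi^-(D)\le\Phi^+(d_v)+2m+3L.$$
Suppose $\Delta=D-d_v>0$. Using $\sqrt D\le\sqrt{d_v}+\sqrt\Delta$, we get
$$\Delta J\le\kappa\sqrt{2d_vL}+\kappa\sqrt{\Delta L/2}+2m+3L.$$
The second term on the right is at most $\Delta J/2+\kappa^2L/(4J)$. Since $J=\Theta(\epsilon^2)$ and $\kappa\le\epsilon/2$, it follows that $\Delta=O(\sqrt{d_vL}/\epsilon+(m+L)/\epsilon^2)$. Finally, $\tilde d_v\le D+1+L/\epsilon_0$.

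Each user's guarantee fails with probability at most $3e^{-L}$. A union bound completes the proof. ∎

## C Proof of Theorem 5

### C.1 Polarization at Low Capacity

A *source* $\mathcal S=(X,Y)$ is a uniform bit $X$ with a discrete observation $Y$. Let $c=I(X;Y)$, measured in bits. Let
$$Z=2\sum_y\sqrt{\Pr[0,y]\Pr[1,y]},\qquad b=|\Pr[0\mid Y]-\Pr[1\mid Y]|.$$
We use three standard facts:

- $Z^2\le1-c$, by Jensen's inequality and because binary entropy is at least $4p(1-p)$;
- $\mathbb Eb^2\le(2\ln2)c$, by Pinsker's inequality;
- processing $Y$ cannot decrease $Z$, by Cauchy–Schwarz.

Take $\ell\ge3$ independent copies $(\mathbf X,\mathbf Y)$ of $\mathcal S$ and a *kernel* $K\in\mathrm{GL}_\ell(\mathbb F_2)$. Let $U=K\mathbf X$. The *children* of $\mathcal S$ are the sources $\mathcal S_i=(U_i,(U_{<i},\mathbf Y))$, with parameters $c_i,Z_i$. By the chain rule, $\sum_ic_i=\ell c$. Define
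$$\psi(Z)=(1+\ln(1/Z))^{-1/2},\qquad\psi(0)=0,\qquad\phi(\mathcal S)=\min\{\sqrt c,\psi(Z)\}.$$

**Lemma 9.** There is an absolute constant $C$ such that, for every source and a uniform kernel,
$$\mathbb E\sum_i\phi(\mathcal S_i)\le C\sqrt\ell\,(\ln\ell)^{3/2}\phi(\mathcal S).$$

*Proof.* Put $u=\ell c$, and for child $i$ write $j=\ell-i$. We first prove
$$\mathbb E\sum_i\phi(\mathcal S_i)=O(\sqrt u\,\ln\ell).\tag{5}$$

*Case $u\le1/2$.* By Parseval's identity, the $\chi^2$-divergence from uniform of $U_{\le i}$ given $\mathbf Y$ is $\sum_a\prod_{t:a_t=1}b_t^2$. Here $a$ ranges over the nonzero vectors spanned by the first $i$ rows of $K$. A fixed nonzero vector is in this span with probability at most $2^{-j}$. Since $c_i\le I(U_{\le i};\mathbf Y)$,
$$\mathbb Ec_i\le2^{-j}\,\frac{(1+\mathbb Eb^2)^\ell-1}{\ln2}\le2^{-j}\,\frac{4^u-1}{\ln 2}\le3u\,2^{-j}.$$
Taking square roots and summing gives (5).

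*Case $u>1/2$.* Let $\iota=\log_2(2^\ell\Pr[\mathbf X\mid\mathbf Y])$, which has mean $u$. For some absolute constant $B\ge1$,
$$\mathbb E\,2^{\theta(\iota-u)}\le2^{B\theta^2u}\qquad(|\theta|\le1/2).\tag{6}$$
To see this, consider one copy. Given $Y$, the variable $\xi=\ln(2\Pr[X\mid Y])$ equals $\ln(1\pm b)$ with probability $(1\pm b)/2$. Therefore
$$\mathbb E[\xi^2e^{|\xi|/2}\mid Y]=\tfrac12(1+b)^{3/2}\ln^2(1+b)+\tfrac12(1-b)^{1/2}\ln^2(1-b)=O(b^2).$$
Taylor's theorem gives $\mathbb Ee^{\theta\xi}\le1+\theta c\ln2+O(\theta^2c)$. Independence then gives (6).

The images under $K$ of two distinct vectors agree in their first $i$ bits with probability at most $2^{-i}$. For fixed $(\mathbf X,\mathbf Y)$, this gives $\mathbb E_K\Pr[U_{\le i}\mid\mathbf Y]\le2^{\iota-\ell}+2^{-i}$. By Jensen's inequality,
$$\mathbb Ec_i\le\mathbb E\,I(U_{\le i};\mathbf Y)\le\mathbb E\log_2(1+2^{\iota-j}),$$
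$$\mathbb E(1-c_i)\le\mathbb E\,H(\mathbf X\mid U_{<i},\mathbf Y)\le\mathbb E\log_2(1+2^{j+1-\iota}).$$
Let $t=|j-u|$ and $0<\theta\le1/2$. We use (6) and $\log_2(1+x)\le2x^\theta/\theta$. They show that
$$(4/\theta)\,2^{-\theta t+B\theta^2u}$$
bounds $\mathbb Ec_i$ when $j\ge u$, and bounds $\mathbb E(1-c_i)$ when $j<u$.

Set $t_0=C_1\sqrt u\ln\ell$ for a large absolute constant $C_1$. There are three groups of children.

- Those with $t\le t_0$ contribute at most $2t_0+1$, because $\phi\le1$.
- For $j>u+t_0$, take $\theta=1/(4\sqrt u)$. Then $\mathbb E\sqrt{c_i}=O(u^{1/4}2^{-t/(8\sqrt u)})$. As $u\le\ell$, these terms sum to $O(\sqrt u)$.
- For $j<u-t_0$, take $\theta=t/(2Bu)\le1/2$. Then $\mathbb EZ_i^2\le(8Bu/t)2^{-t^2/(4Bu)}\le e^{-x}$, where $x=t^2/(8Bu)$. By Markov's inequality, $Z_i\le e^{-x/4}$ except with probability $e^{-x/2}$. So $\mathbb E\psi(Z_i)\le3/\sqrt x=O(\sqrt u/t)$. These terms sum to $O(\sqrt u\ln\ell)$.

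This proves (5), which gives the lemma with $\sqrt c$ in place of $\phi(\mathcal S)$. It remains to prove it with $\psi(Z)$ in that place. If $Z\ge\ell^{-4}$, then $\psi(Z)\ge(1+4\ln\ell)^{-1/2}$, and (5) suffices because $u\le\ell$.

Suppose $Z<\ell^{-4}$. Let $A_i$ be the set of vectors $a$ such that the first $1$ of $Ka$ is in position $i$. Let $\omega_i$ be the least Hamming weight in $A_i$. Subadditivity of the square root gives
$$Z_i\le\sum_{a\in A_i}\sum_{\mathbf x,\mathbf y}\sqrt{\Pr[\mathbf x,\mathbf y]\Pr[\mathbf x+a,\mathbf y]}=\sum_{a\in A_i}Z^{|a|}\le2(\ell Z)^{\omega_i}\le Z^{\omega_i/2}.$$
Hence $\psi(Z_i)\le2\psi(Z)/\sqrt{\omega_i}$.

A fixed nonzero vector lies in $A_i$ with probability at most $2^{1-i}$, and at most $\ell^x$ nonzero vectors have weight at most $x$. Thus $\Pr[\omega_i\le i/(2\log_2\ell)]\le2^{1-i/2}$. It follows that $\sum_i\mathbb E\,\omega_i^{-1/2}=O(\sqrt{\ell\ln\ell})$, which completes the proof. ∎

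Fix $\ell=\ell(\gamma)$ with $C(\ln\ell)^{3/2}\le\ell^{\gamma/8}$. For $N$ a power of $\ell$, define an invertible linear map $\Pi_N$ recursively. The map $\Pi_1$ is the identity. To compute $\Pi_{\ell N}$, apply $\Pi_N$ to each of $\ell$ blocks. Then, for $i=1,\dots,N$, output this level's kernel applied to the $i$-th bits of the blocks.

Applying $\Pi_N$ to $N$ copies of $\mathcal S$ gives $N$ sources $\mathcal S_i=(U_i,(U_{<i},\mathbf Y))$. These are the iterated children of $\mathcal S$. Under any product law on the inputs, the law of $U_i$ given $U_{<i}$ is computable in $\mathrm{poly}(N)$ operations. Indeed, it is obtained by summing at most $2^\ell$ terms built from $\ell$ such laws one level down.

**Lemma 10.** Let $T\ge0$, and choose the kernels of the levels independently and uniformly. With probability at least $1/2$, the number of indices with $Z_i\le e^{-T-2}$ is at least
$$Nc-2N^{\gamma/8}\sqrt{Nc(T+3)}.$$

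*Proof.* Iterate Lemma 9 and apply Markov's inequality. With probability at least $1/2$, we get $\sum_i\phi(\mathcal S_i)\le2N^{\gamma/8}\sqrt{Nc}$. An index with $Z_i>e^{-T-2}$ has $c_i\le\sqrt{T+3}\,\phi(\mathcal S_i)$. Every other index has $c_i\le1$. The claim follows from $\sum_ic_i=Nc$. ∎

### C.2 The FastLineup Protocol

Steps 1, 2 and 5 of Algorithm 1 are unchanged. If $D=0$, accept. Otherwise let $N$ be the least power of $\ell$ with $N\ge D^2$, and set
$$\sigma=\sqrt{2L/D}+2m/D,\qquad r=\lceil5L\rceil,\qquad T=20L+2\ln\ell,$$
$$k=\Big\lfloor\frac{\Phi^-(D)-\kappa m-1}{\ln2}-\epsilon N^{\gamma/8}\sqrt{D(T+3)}\Big\rfloor.$$
If $\sigma>\mu/2$ or $k\le0$, accept. Otherwise proceed as follows.

**Choosing the code.** Let $\mathcal S(d,\nu)$ be the source whose observation is a multiset of $\mathrm{Poisson}(d/N)$ signs. Given $X$, the signs are independent with mean $\nu(-1)^X$. The code is designed for $\mathcal S(D,\mu-\sigma)$.

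For this source, subadditivity of information gives $Nc\le D\mu^2/\ln2\le D\epsilon^2/4$. Keeping only the observations that consist of exactly one sign gives
$$Nc\ln2\ge De^{-D/N}J(\mu-\sigma)\ge DJ(\mu-\sigma)-1\ge\Phi^-(D)-\kappa m-1.$$
The last step uses the convexity of $J(\cdot)$ and $J'(\mu)=\kappa/2$. By Lemma 10, random kernels give at least $k$ indices with $Z_i\le e^{-T-2}$, with probability at least $1/2$.

Each $Z_i$ is the mean of the computable variable $2\sqrt{p_i(1-p_i)}\in[0,1]$, where $p_i=\Pr[U_i=0\mid U_{<i},\mathbf Y]$. The aggregator estimates every $Z_i$ to within $e^{-T}/4$ by sampling. It looks for a set $\Gamma$ of $k$ indices whose estimates are at most $e^{-T}/2$, trying up to $\lceil2L\rceil$ choices of kernels.

With $\mathrm{poly}(n/\delta)$ samples, except with probability $2e^{-L}$, this yields kernels and a set $\Gamma$ such that
$$Z_i\le e^{-T}\qquad(i\in\Gamma).\tag{7}$$
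If the search fails, the aggregator uses arbitrary kernels and any $k$ indices.

**The challenge.** Independently draw a uniform function $h:[n]\setminus v\to[N]$, a uniform $U\in\mathbb F_2^N$, and uniform matrices $F,F'\in\mathbb F_2^{r\times k}$. The secret is $s=U_\Gamma$. Let
$$x=\Pi_N^{-1}U,\qquad \mathrm{Enc}(s)_j=(-1)^{x_{h(j)}},\qquad y=z\odot\mathrm{Enc}(s).$$
Send the kernels, $\Gamma$, $h$, the bits of $U$ outside $\Gamma$, $y$, $F$, $F'$ and the checksum $F's$. Accept if the answer is $Fs$.

**The answer.** Let $\mathcal N$ be the set of fractions in $(0,3\mu/2]$ with denominator at most $n$, so $|\mathcal N|\le n^2$. For $\nu\in\mathcal N$, let $Q_\nu$ be the law of $\Pi_Nx'$, where $x'\in\mathbb F_2^N$ has the product law proportional to
$$\prod_{j\in W_v}\big(1+\nu\,y_j(-1)^{x'_{h(j)}}\big).$$
A candidate $s'$, together with the revealed bits, determines a vector $U'$. Its *margin* is
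$$g_\nu(s')=\min_{i\in\Gamma}\ \ln\frac{Q_\nu(U'_i\mid U'_{<i})}{Q_\nu(1-U'_i\mid U'_{<i})}.$$
The score of $\tau\in\mathbb F_2^r$ is
$$f(\tau)=\max\Big(\{0\}\cup\{g_\nu(s'):\nu\in\mathcal N,\ Fs'=\tau,\ F's'\text{ equals the checksum}\}\Big).$$
The user returns $\tau$ with probability proportional to $e^{f(\tau)/4}$.

### C.3 Analysis

**Running time.** For each $\nu$, compute the *greedy candidate*: process the indices in order, copying the revealed bits and choosing the likelier bit on $\Gamma$. A candidate with positive margin must be the greedy one. So at most $n^2$ answers have positive score, and all can be found in polynomial time. Every other answer has weight $1$, so sampling is efficient too.

**Privacy.** Fix any challenge. Each ratio in $g_\nu$ is a ratio of two sums of positive weights. Adding a neighbor multiplies each weight by $1\pm\nu$. Since $\nu\le3\epsilon/8$, the logarithm changes by at most $\ln\frac{1+\nu}{1-\nu}\le\epsilon$. The minima and maxima range over sets that do not depend on $W_v$, so $f$ has sensitivity at most $\epsilon$. The answer therefore costs $\epsilon/2$, as does Step 1.

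**Honest error.** Let $v\in\mathcal H$ and $d=d_v$. Except with probability $e^{-L}$, we have $|\tilde d_v-d|\le L/\epsilon_0$ and $D\le d$. Suppose $v$ is challenged, and let $\nu^*=\frac1d\sum_{j\in W_v}z_j$. By Hoeffding's inequality, except with probability $2e^{-L}$,
$$|\nu^*-\mu|\le\sqrt{2L/d}+2m/d\le\sigma.$$
Then $\nu^*\in\mathcal N$. Condition on such $D$ and $z$, and on a code satisfying (7).

The source $\mathcal S(D,\mu-\sigma)$ is obtained from $\mathcal S(d,\nu^*)$ by randomly deleting and flipping signs. Hence (7) also holds for $\mathcal S(d,\nu^*)$.

First consider an idealized experiment in which the multisets $\{y_j:j\in W_v,\,h(j)=i\}$ are replaced by the observations of $N$ copies of $\mathcal S(d,\nu^*)$. There $Q_{\nu^*}$ is the true posterior. The log-odds $G_i$ of the true bit $U_i$ satisfy $\mathbb Ee^{-G_i/2}=Z_i$. By Markov's inequality and a union bound, $\Pr[g_{\nu^*}(s)\le T]\le Ne^{-T/2}$.

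In that experiment, the numbers of signs that agree and disagree with their source bit are independent Poisson variables, independent of $x$. Their means are the positive integers $d(1\pm\nu^*)/2$. A Poisson variable with integer mean $a\ge1$ equals $a$ with probability at least $1/(e\sqrt a)$. So both counts equal their means with probability at least $1/(4n)$.

Conditioned on this event, the signs fall into the $N$ positions independently and uniformly, exactly as in the protocol. Since $N\le\ell n^2$, in the protocol
$$\Pr[g_{\nu^*}(s)\le T]\le4nNe^{-T/2}\le e^{-L}.$$

The greedy candidates do not depend on $F'$. So, except with probability $n^22^{-r}\le e^{-L}$, no wrong greedy candidate passes the checksum. Then $f(Fs)\ge T$ and every other score is zero, so the answer is wrong with probability at most $2^re^{-T/4}\le e^{-L}$. The total failure probability, including the choice of code, is at most $8e^{-L}$.

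**Inflation error.** Let $v\in\mathcal M$ be challenged. Condition as in App. B, and also on the kernels, $\Gamma$, $h$, the revealed bits and $F'$. This fixes the map $\mathrm{Enc}$, while $s$ remains uniform. The answer is a function of $F$ and $o=(y,F's)$.

Let $p(s,o)=\Pr[s,\,o,\,z\text{ typical}]$ and $p(o)=\sum_sp(s,o)$. Lemma 8 gives $\sum_o\max_sp(s,o)\le2^r\eta$. Two distinct secrets collide under $F$ with probability $2^{-r}$. Bounding a maximum by the Euclidean norm and applying Jensen's inequality gives
$$\mathbb E_F\max_\tau\sum_{s:Fs=\tau}p(s,o)\le\Big(p(o)\big(\max_sp(s,o)+2^{-r}p(o)\big)\Big)^{1/2}.$$
Sum over $o$ using Cauchy–Schwarz. The probability that $v$ is accepted is at most $e^{-L}+(2^r\eta+2^{-r})^{1/2}$. If $\eta\le2^{-2r}$, this is at most $2e^{-L}$.

It remains to bound $D$ in the other cases. If $D=0$ or $\sigma>\mu/2$, then $D=O(L/\epsilon^2+m/\epsilon)$. If $k\le0$ or $\eta>2^{-2r}$, then $k\ln2\le\Phi^+(d_v)+(m+2r)\ln2$. Substitute the value of $k$ and use $N\le\ell D^2$. For $\Delta=D-d_v>0$, this gives
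$$\Delta=O_\gamma\Big(\frac{\big(d_v^{1/2+\gamma/4}+\Delta^{1/2+\gamma/4}\big)\sqrt L}{\epsilon}+\frac{m+L}{\epsilon^2}\Big).$$
If the term containing $\Delta$ contributes at most $\Delta/2$, it can be absorbed on the left. Otherwise $\Delta=O_\gamma\big((L/\epsilon^2)^{1/(1-\gamma/2)}\big)$, and $1/(1-\gamma/2)\le1+\gamma$. Together with $\tilde d_v\le D+1+L/\epsilon_0$, this proves the stated bound.

Each user's guarantee fails with probability at most $8e^{-L}=\delta/n$. A union bound completes the proof. ∎
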